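# A Short Proof of the Regret Bound for Competing with Infinitely Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The IBLB algorithm of Nguyen, Maillard, Ryabko and Ortner chooses among countably many state representations. Their main theorem bounds its regret by order $T^{2/3}$ against every Markov representation, although the diameter is unknown. We give a short, self-contained proof with the same leading constant. The argument evaluates past and future rewards with a single optimistic value function, and uses no regret bound for UCRL2. The printed statement needs two corrections: a floor must be a ceiling, and the span in the penalty must be kept away from zero. We show by example that it is false without either of them.

## 1 Introduction

**Motivation.** A reinforcement learner is seldom told which summary of its history can serve as a state. In [NMRO13] it receives a countable list of candidates and has to compete with all those that are Markov. The analysis of the IBLB algorithm given there rests on a two-sided estimate (Lemma 4) of the distance between the optimal gain and the average reward of an interrupted UCRL2. That estimate is sketched as a modification of the whole regret analysis of [JOA10]. We show that it is not needed.

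**Contributions.** (1) We prove the regret bound from the Azuma–Hoeffding inequality and elementary facts. The main step is that a Markov model passes the algorithm's reward test. This holds because the current *optimistic* gain is nearly an upper bound on the model's past average and nearly a lower bound on its coming rewards. The true optimal gain plays no part in the comparison. (2) We need no separate count of UCRL2 periods, since the sum of confidence widths already pays for them. (3) We correct the statement in two places and prove that both corrections are necessary.

**Related work.** The best-lower-bound rule and the argument of Section 5.2 come from [MMR11, NMRO13]. Optimism, the bound of the span by the diameter, telescoping over periods, and the square-root sum are ideas of [JOA10]; we reprove what we use. The function $Q_u$ below is the shaped reward of [NHR99], and the union bound over subsets is that of [WOS+03].

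The algorithms of [MNOR13, OPL+19] test rewards directly against an optimistic gain, and our treatment of the coming rewards follows that idea. IBLB tests against a past average, so we also apply the same value function to the past. Regret of order $\sqrt T$ is known for other algorithms and finite model sets [MNOR13, OMR14, OPL+19, MW24], with a different dependence on the other parameters. Those results do not imply the bound for IBLB.

## 2 Preliminaries

**Agent-environment setup.** At each step $t$ the agent sees the history $h_t$, picks one of $A$ actions, and receives a reward $r_t\in[0,1]$ and a new observation. Logarithms are natural.

**State representation functions (models).** A model $\phi$ maps histories to a set of $S_\phi<\infty$ states. It is *Markov* if the law of the reward and the next state, given the history and the action, depends only on the current state $s$ and the action $a$. We then write $r(s,a)$ for the mean reward and $p(s,a)$ for the vector of transition probabilities.

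The diameter $D(\phi)$ is the least $D\ge1$ such that any state can be reached from any other in at most $D$ expected steps. As in [NMRO13], it is assumed finite.

### 2.1 Problem description

Let $\Phi=\{\phi_1,\phi_2,\dots\}$. The regret against a Markov model $\phi_j$ with optimal average reward $\rho^\star(\phi_j)$ is
$$\Delta(\phi_j,T):=T\rho^\star(\phi_j)-\sum_{t=1}^T r_t .$$

## 3 Algorithms

### 3.1 The UCRL2 algorithm

Each model has its own copy of UCRL2, which sees only the steps at which that model is *active*, that is, chooses the action. Consider a copy with $S$ states and confidence parameter $\delta'$ that begins a *period* at its $\tau$-th step.

Let $m(s,a)$ be the number of earlier visits to $(s,a)$, or $1$ if there are none. Let $\hat r,\hat p$ be the empirical rewards and transition probabilities, chosen arbitrarily for unvisited pairs. A reward $r^+\in[0,1]$ and a probability vector $p^+$ are *admissible* at $(s,a)$ if
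$$|r^+-\hat r(s,a)|\le\sqrt{\frac{7S\Lambda}{m(s,a)}},\qquad \|p^+-\hat p(s,a)\|_1\le\sqrt{\frac{14S\Lambda}{m(s,a)}},\qquad \Lambda:=\log\frac{2A\tau}{\delta'}. \tag{1}$$

**Value span.** Put $\mathrm{sp}(u):=\max u-\min u$. Let $Fu(s)$ be the maximum of $r^++p^+\cdot u$ over actions $a$ and over $r^+,p^+$ admissible at $(s,a)$. Extended value iteration (EVI) iterates $F$ from $0$ until $\mathrm{sp}(Fu-u)<\tau^{-1/2}$. It returns $u$ and a maximizing policy $\pi$. The *optimistic gain* $g:=\max(Fu-u)$ satisfies
$$g-\tau^{-1/2}\le Fu-u\le g\le1. \tag{2}$$
The last inequality holds because $F0\le1$, and $F$ is monotone and commutes with adding constants.

The policy $\pi$ is followed until it calls for a pair $(s,a)$ already used $m(s,a)$ times in the period. We then say that the period ends by *doubling*.

### 3.2 The IBLB algorithm

**Notation.** Episode $k=1,2,\dots$ lasts exactly $2^k$ steps and uses the models $\phi_1,\dots,\phi_{J_k}$. The choice in [NMRO13] is $J_k=k^2$; we allow any $J_k$ with $k^2\le J_k\le k^2+2k$. Set
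$$\delta_k:=\tfrac{75}{76}\,2^{1-k}\delta,\qquad n_k:=\big\lceil 2(102^2/3)^{1/3}(2^k/J_k)^{2/3}\big\rceil .$$
Since $J_k\le2^{k+1}$,
$$30\,(2^k/J_k)^{2/3}\le n_k\le32\,(2^k/J_k)^{2/3}. \tag{3}$$

Suppose a model $\phi$ has been active for $N$ steps of episode $k$, with total reward $R_N$. Let $\mathrm{sp}^+$ be the largest span EVI has returned for it in this episode. Its *threshold* is
$$\theta:=\frac{R_N}{N}-2B,\qquad B:=34\,HS_\phi\sqrt{\frac{A\log(N/\delta_k)}{N}},\qquad H:=\max\{1,\mathrm{sp}^+\}. \tag{4}$$
The printed algorithm has $H=\mathrm{sp}^+$; see Section 4.

**Algorithm description.** Episode $k$ proceeds as follows until its steps are used up.

1. *Exploration.* For each model in turn, start UCRL2 with parameter $\delta_k$ and run it for $n_k$ steps.
2. *Exploitation.* Repeat the following *run*.
   - Call EVI for every model, compute the thresholds, and make every model a candidate.
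   - The candidate with the highest threshold executes its policy for one period, called a *play*.
   - After each step, *test* whether this model's average reward in the episode is still at least its threshold. If not, end the play, drop the candidate, and turn to the best remaining one.
   - End the run at a doubling, or when no candidate is left.

## 4 Performance bounds

Let $K_0(j):=\min\{k:J_k\ge j\}$ be the episode in which $\phi_j$ enters.

**Theorem 1.** *Let $\delta\in(0,1)$ and $T\ge1$. With probability at least $1-\delta$, IBLB with the penalty (4) satisfies, for every Markov model $\phi_j\in\Phi$,*
$$\Delta(\phi_j,T)\le 43\Big(1+\sqrt{\log\tfrac1\delta}\Big)D(\phi_j)S_{\phi_j}\sqrt A\,(\log(T+1))^{4/3}\,T^{2/3}+2^{K_0(j)}\rho^\star(\phi_j).$$

**Remark.** This is Theorem 1 of [NMRO13] without its additional term $27(\log(T+1))^2\rho^\star(\phi_j)$. That paper also identifies its last term as $2^{K_0}\rho^\star$, but evaluates $K_0$ as $\lfloor\sqrt j\rfloor$. For $J_k=k^2$ the value is $\lceil\sqrt j\rceil$. The choice $J_k=k^2+2k$ does give $\lfloor\sqrt j\rfloor$, and hence the printed bound.

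**Both corrections are needed.** The following example is not used in the proof. Take $\delta=1/4$ and the original schedule. For large $k$, let $T=2^{k+1}-2$, which is the end of episode $k$, and let $\eta=2^{-k/2}$.

Observations are independent fair bits. Action 1 pays $0$, and action 2 pays $1-\eta o$, where $o$ is the current bit. The model $\phi$ that returns this bit is Markov, with $S=A=D=2$ and $\rho^\star=1-\eta/2$.

Every other model is a *clock*, which returns the time modulo some integer larger than $T$. Let EVI break ties in favour of action 1. Up to time $T$ a clock is always in a new state, where the actions are tied. So it earns $0$, never fails a test, and never reaches a doubling.

*The floor.* Give $\phi$ the index $j=k^2+1$. The regret at time $T$ is $(2^{k+1}-2)\rho^\star$, while the printed bound is $2^k\rho^\star+o(2^k)$.

*The span.* Give $\phi$ the index $1$ and use $H=\mathrm{sp}^+$. In episode $k$ the reward radius in (1) exceeds $\eta$, so reward $1$ is admissible for action 2 in both states. EVI therefore returns constant values, and $\phi$ has penalty $0$.

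The model $\phi$ chooses action 1 only while its radius is at least $1$, hence $O(k)=o(\eta n_k)$ times. With probability $1-o(1)$ its exploration average thus exceeds $1-\eta$, and it is played first. With probability $1/2$, independently, the next bit is $1$ and $\phi$ fails its first test. A clock then takes the remaining $(1-o(1))2^k$ steps. Every other step has regret at least $-\eta$. So with probability $1/2-o(1)$ the regret is at least $(1/2-o(1))T$, while the printed bound is $o(T)$.

## 5 Proof of Theorem 1

**Overview.** We show that a Markov model keeps a high threshold and never fails a test. Every exploited model then has to maintain a high average, and it remains to sum over episodes.

Fix a Markov model $\phi=\phi_j$ with parameters $S,D,\rho^\star$, and put
$$\lambda_k:=\log(n_k/\delta_k),\qquad \varepsilon_k:=93\,DS\sqrt{A\lambda_k/n_k}.$$

### 5.1 Performance guarantee for Markov models

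**Lemma 1.** *Suppose $k\ge K_0(j)$, $J_kn_k<2^k$ and $\varepsilon_k<1$. With probability at least $1-\delta_k/2$, the model $\phi$ passes every test in episode $k$, and its threshold in every run is at least $\rho^\star-\varepsilon_k$.*

*Proof.* Write $n=n_k$, $\lambda=\lambda_k$ and $c:=S\sqrt{A\lambda}$. The hypotheses and (3) give $30^3<n<2^{k-1}<1/\delta_k$ and $n>93^2A$. Hence, throughout the episode,
$$\lambda>20,\qquad \lambda/2\le\Lambda\le2\lambda. \tag{5}$$

Number the active steps of $\phi$ in the episode by $i=1,2,\dots$, up to and including its first failed test, if there is one. Step $i$ has state $s_i$, action $a_i$, reward $r_i$ and next state $s_i'$. Let $u_i$ and $m_i=m(s_i,a_i)$ be the value function and the count of its period. For any function $u$ on the states, define
$$Q_u(s,a):=r(s,a)+p(s,a)\cdot u-u(s),$$
$$\xi_i(u):=r_i+u(s_i')-r(s_i,a_i)-p(s_i,a_i)\cdot u .$$
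The proof rests on the identity
$$r_i=Q_u(s_i,a_i)+\xi_i(u)+u(s_i)-u(s_i'). \tag{6}$$
We also use $|(p-p')\cdot u|\le\frac12\|p-p'\|_1\,\mathrm{sp}(u)$ for probability vectors $p,p'$.

**Concentration.** Consider a sum of $m$ martingale differences, each confined to a predictable interval of length $b$. By the Azuma–Hoeffding inequality [Hoe63], it exceeds $b\sqrt{mx}$ with probability at most $e^{-2x}$. Terms for steps that do not occur are set to zero.

We require that, for all $m,N\le2^k$, the estimates from the first $m$ visits to each pair satisfy
$$|\hat r-r|\le\sqrt{S\lambda/m},\qquad \tfrac12\|\hat p-p\|_1\le\sqrt{S\lambda/m}, \tag{7}$$
and that
$$\sum_{i\le N}\xi_i(u_i)\,\mathbb I\{\mathrm{sp}(u_i)\le D\}\ge-2D\sqrt{\lambda N}. \tag{8}$$
Now $\frac12\|\hat p-p\|_1=\max_X(\hat p(X)-p(X))$ over sets $X$ of states, and the two trivial sets can be omitted. So (7) amounts to $2^S$ one-sided bounds for each $(s,a,m)$. The total failure probability is at most
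$$2^k\big(SA\,2^Se^{-2S\lambda}+e^{-2\lambda}\big)\le5A\,2^ke^{-2\lambda}\le10A\delta_k/n^2\le\delta_k/2 .$$
Assume (7) and (8) from now on.

**Optimism.** Let $(g,u,\pi)$ come from any call of EVI for $\phi$. By (5) and (7) the true parameters are admissible, so (2) gives
$$Q_u(s,a)\le g\le1\qquad\text{for all }s,a. \tag{9}$$
Averaging (9) along an optimal policy gives $\rho^\star\le g$. Also, (9) shows that $u$ rises by at most $1$ per step in expectation, under any policy. Following a fastest route from one state to another gives $\mathrm{sp}(u)\le D$, by optional stopping. In particular, $H\le D$ in (4), and all indicators in (8) equal $1$.

For $a=\pi(s)$ put $w=\sqrt{S\lambda/m(s,a)}$. By (1), (5) and (7), the maximizers in $Fu(s)$ satisfy $|r^+-r|\le(\sqrt{14}+1)w$ and $\frac12\|p^+-p\|_1\le(\sqrt7+1)w$. Moreover $\tau^{-1/2}\le w/4$. These three constants sum to less than $9$, so (2) gives
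$$Q_u(s,\pi(s))\ge g-9\max\{1,\mathrm{sp}(u)\}\sqrt{S\lambda/m(s,\pi(s))}. \tag{10}$$

**Sum of the widths.** Let $W_N:=\sum_{i\le N}m_i^{-1/2}$. Suppose a pair has $z$ visits before a period and $v$ visits within it. Both $z$ and $v$ are at most its count $m$, so
$$v/\sqrt m\le(1+\sqrt2)\big(\sqrt{z+v}-\sqrt z\big).$$
Summing over periods, and then over pairs by Cauchy–Schwarz, yields
$$W_N\le(1+\sqrt2)\sqrt{SAN},\qquad\text{hence}\qquad 9\sqrt{S\lambda}\,W_N\le22c\sqrt N. \tag{11}$$

A period that ends by doubling contains, for some $m$, at least $m$ steps with $m_i=m$. It therefore contributes at least $1$ to $W_N$. Among the periods meeting steps $1,\dots,N$, only the last exploration period and the period containing step $N$ can end otherwise. So there are at most $W_N+2\le c\sqrt N$ of them, since $\lambda>20$.

**The test is passed.** Consider a play of $\phi$ that starts after $N\ge n$ active steps, with EVI output $(g,u,\pi)$ and with $H,B$ as in (4). Then $\max\{1,\mathrm{sp}(u)\}\le H$.

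Sum (6) over the first $M$ steps, using this one $u$ at every step, including those before the play. The last two terms telescope within each period, and contribute at most $Hc\sqrt M$ in absolute value. By (7), the terms $\xi_i(u)$ of a pair visited $m$ times sum to at most $2H\sqrt{S\lambda m}$ in absolute value. This is a deterministic consequence of (7), so it does not matter that $u$ depends on the data. Cauchy–Schwarz over the pairs gives
$$\Big|R_M-\sum_{i\le M}Q_u(s_i,a_i)\Big|\le3Hc\sqrt M. \tag{12}$$

For the past, (9) and (12) give
$$g\ge R_N/N-3Hc/\sqrt N .$$
For any step $M>N$ of the play, (10), (11) and two uses of (12) give
$$R_M-R_N\ge(M-N)g-28Hc\sqrt M .$$
Substitute the first inequality into the second and divide by $M$:
$$\frac{R_M}{M}\ge\frac{R_N}{N}-\frac{31Hc}{\sqrt N}\ge\frac{R_N}{N}-2B,$$
because $B\ge34Hc/\sqrt N$. Hence there is no first failed test.

**The threshold is high.** Sum (6) over $i\le N$ once more, now with $u=u_i$ at step $i$. By (10), (11) and $g\ge\rho^\star$, the $Q$-terms total at least $N\rho^\star-22Dc\sqrt N$. The noise totals at least $-2Dc\sqrt N$ by (8). The telescoping terms total at least $-Dc\sqrt N$. Thus
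$$R_N/N\ge\rho^\star-25Dc/\sqrt N .$$
At the start of a run $N\ge n$. Since $\log(x/\delta_k)/x$ decreases for $x\ge n$, we have $B\le34Dc/\sqrt n$. Therefore $\theta\ge\rho^\star-93Dc/\sqrt n=\rho^\star-\varepsilon_k$. ∎

**Remark.** One may also read [NMRO13] as letting UCRL2 keep its samples from earlier episodes. In that case, impose (7) also on the estimates from all samples, for $m\le2^{k+1}$. The failure probability is then at most $30A\delta_k/n^2\le\delta_k/2$, and (5) still holds. Let $m_i$ be the count used in the doubling rule. It lies between the episode's count and the overall count, so (10), (11) and the rest of the proof remain valid.

### 5.2 Regret analysis

Let $T_k$ be the number of steps of episode $k$ up to time $T$, and let $\Delta_k$ be their regret. The episodes before $K_0(j)$ have fewer than $2^{K_0(j)}$ steps in all, which accounts for the last term of the theorem.

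Since $\sum_k\delta_k/2<\delta$, with probability at least $1-\delta$ the conclusion of Lemma 1 holds in every episode that meets its hypotheses. On this event we claim that
$$\Delta_k\le J_kn_k+\varepsilon_kT_k\qquad\text{for all }k\ge K_0(j). \tag{13}$$

This is trivial if $J_kn_k\ge2^k$ or $\varepsilon_k\ge1$. Otherwise $\phi$ is always a candidate, so every exploited model has threshold at least $\rho^\star-\varepsilon_k$. Just before each of its exploitation steps, a model's average is at least its threshold. At the start of a play this holds because $B\ge0$, and later because the preceding test was passed.

Apply this at the model's last exploitation step up to time $T$. If it has $v$ active steps in the episode, their regret is at most $1+\varepsilon_kv$. A model that has not been exploited has regret at most $n_k$. Summing over the $J_k$ models proves (13).

### 5.3 Summary and evaluation of constants

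Put $L:=\log(T+1)$. The function $e^L/L^4$ is log-convex, and it is below $43^3$ at $L=\log2$ and at $L=23.9$. So for $L\le23.9$ the claimed bound exceeds $T$. Assume $L>23.9$.

Let $K$ be the episode containing step $T$, so that $2^K\le T+1$ and $2^K+T_K=T+2$. For $k\le K$,
$$J_k^{1/3}\le(K+1)^{2/3}\le1.303\,L^{2/3},\qquad \lambda_k\le\tfrac53L+\log\tfrac1\delta .$$
For the second bound, (3) gives $n_k/\delta_k\le17k^{-4/3}2^{5k/3}/\delta$. The factor $17k^{-4/3}$ is below $1$ for $k\ge9$, and for $k\le8$ the whole expression is below $e^{13}/\delta$.

We also have
$$\sum_{k\le K}2^{2k/3}\le2.71\,T^{2/3},\qquad \sum_{k\le K}T_k2^{-k/3}\le1.703\,T^{2/3}.$$
The first sum is geometric. For the second, concavity gives
$$(2^{2/3}-1)\,T_k2^{-k/3}\le(2^k+T_k)^{2/3}-2^{2k/3},$$
and the right side telescopes to $(T+2)^{2/3}-2^{2/3}\le T^{2/3}$.

Combining these estimates with (3) and (13),
$$\begin{aligned}\sum_{k=K_0(j)}^{K}\Delta_k&\le1.303\,(LT)^{2/3}\Big(87+29\,DS\sqrt A\,\sqrt{\tfrac53L+\log\tfrac1\delta}\Big)\\&\le DS\sqrt A\,(LT)^{2/3}\Big(114+49\sqrt L+38\sqrt{\log\tfrac1\delta}\Big).\end{aligned}$$
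At $L=23.9$ we have $114+49\sqrt L<354<43L^{2/3}$, and the ratio $(114+49\sqrt L)/L^{2/3}$ decreases in $L$. The last bracket is therefore at most $43L^{2/3}\big(1+\sqrt{\log(1/\delta)}\big)$. This proves the bound for $\phi_j$.

Finally, for fixed $T$ the bound for each Markov model says that $\sum_{t\le T}r_t$ is at least some deterministic number. These events are nested and each has probability at least $1-\delta$, so their intersection does too. ∎

## 6 Outlook

The condition $H\ge1$ was used only to show that the comparison model passes its tests. With the printed penalty, the bound for $\phi_j$ can therefore fail, outside an event of probability $\delta$, only if $\phi_j$ starts a play with $\mathrm{sp}^+<1$. The exponent $2/3$ arises from balancing the two terms of (13), so improving it by this method would require giving up uniform exploration.
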